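\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{The Invariance Group of the Geometric Scattering Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scattering transform is a cascade of wavelet filters and absolute values which models how convolutional networks acquire invariance. On Euclidean space it becomes translation invariant as its averaging window grows. For its geometric versions, only sufficient conditions for invariance are known. They rely on a spectral gap, and at infinite depth the resulting bounds involve a quantity that is not controlled by the norm of the signal.

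In this paper, we give a necessary and sufficient condition on an arbitrary $\sigma$-finite measure space with a symmetric, positivity-preserving heat semigroup. The infinite-depth windowed scattering transform is uniformly invariant to a measure-preserving bijection exactly when that bijection asymptotically fixes every sequence of nonnegative approximate eigenfunctions of the Laplacian. More precisely, we compute the limit of the worst-case invariance error. On a Cayley graph, invariance to all bounded displacements turns out to be equivalent to amenability. We then show that for each fixed signal, the transform becomes invariant to the entire isometry group of any complete noncompact manifold or infinite regular graph with volume doubling and a Poincar\'e inequality. This extends Mallat's invariance theorem, for heat wavelets, to all groups of polynomial growth and all manifolds of nonnegative Ricci curvature. On non-amenable groups it fails for every nonzero signal.
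\end{abstract}

\section{Introduction}

A representation of data is useful in part because of what it ignores. Convolutional networks are thought to succeed on images because their features change little when the image is moved. Mallat \cite{mallat} turned this idea into a theorem. His windowed scattering transform $S_J$ alternates wavelet filters with absolute values and averages each resulting function over a window of scale $2^J$. For admissible wavelets it preserves the norm of every $f\in\mathbf{L}^2(\mathbb{R}^d)$, and for every translation $\tau$,
\begin{equation}\label{eqn: mallat}
\lim_{J\to\infty}\|S_Jf-S_J\tau f\|=0.
\end{equation}

Geometric deep learning seeks the same behavior on other domains, and scattering transforms have been built on graphs \cite{zou,ptgwh} and on compact manifolds \cite{pgwh}. Chew et al.\ \cite{chew} placed these constructions in a single framework, consisting of a measure space and a Laplace-type operator $\cL$. In this generality there is no preferred group of motions, so they asked to which groups the representation should be invariant. When $\cL$ has an eigenbasis, a spectral gap $\lambda_1>0$ and a constant ground state, their Theorem 5 bounds the invariance error for any measure-preserving bijection by
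\begin{equation}\label{eqn: old}
2e^{-2^J\lambda_1}\|Uf\|.
\end{equation}
Here $\|Uf\|^2$ is the sum of the energies of all the hidden layers.

This leaves the question open in two respects. First, as \cite[Remark 7]{chew} points out, $\|Uf\|$ is not controlled by $\|f\|$, and it depends on $J$. Second, \eqref{eqn: old} says nothing about spaces without a gap, and so it does not explain \eqref{eqn: mallat}. We will see that a spectral gap is neither necessary nor sufficient for invariance, and we will identify the property that replaces it.

\subsection{Contributions and Main Results}

We use the isometric heat wavelets of \cite{pgwh} and \cite[Remark 2]{chew}, at infinite depth. A \emph{positive Weyl sequence} is a sequence of nonnegative unit vectors $u_n$ which are approximate eigenfunctions of $\cL$ for some $\lambda\in[0,\infty)$. For a measure-preserving bijection $\zeta$, let $V_\zeta f=f\circ\zeta^{-1}$ and
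\[
\Theta(\zeta)\coloneqq\sup\Big\{\limsup_{n\to\infty}\|V_\zeta u_n-u_n\|:\ (u_n)\text{ is a positive Weyl sequence}\Big\}.
\]

Our first main result, Theorem \ref{thm: criterion}, states that $\Theta(\zeta)$ is the limit of the worst-case invariance error over nonnegative signals. Signed signals change this limit by at most a factor of $\sqrt2$. Thus $\{\zeta:\Theta(\zeta)=0\}$ is the largest group of measure-preserving bijections to which the transform is uniformly invariant. No assumption is made on the volume, the spectrum or the geometry. The proof rests on an inequality of Li--Yau type which holds in $\mathbf{L}^2$ without any curvature condition (Lemma \ref{lem: liyau}).

On spaces with discrete spectrum, this removes $\|Uf\|$ from the invariance theorem (Corollary \ref{cor: compact}). On graphs of bounded degree, it shows that invariance to all permutations of bounded displacement is equivalent to uniform amenability (Theorem \ref{thm: graphs}).

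Uniform invariance can fail for isometries that move distant points a long way, such as rotations of $\mathbb{R}^d$ and non-central translations of the Heisenberg group. Our second main result, Theorem \ref{thm: symmetries}, shows that \eqref{eqn: mallat} nevertheless holds for each fixed signal and \emph{every} symmetry of a space with the standard heat kernel estimates. Together with Corollary \ref{cor: groups}, this decides whether Mallat's theorem holds on every finitely generated group that has polynomial growth or is non-amenable. We do not settle this fixed-signal question for amenable groups of superpolynomial growth.

\subsection{Notation and Organization}

Throughout, $\mathcal{X}=(X,\mathcal{F},\mu)$ is a $\sigma$-finite measure space and $\cH$ is the real space $\mathbf{L}^2(\mathcal{X})$. We write $\|\cdot\|$ for the norms of $\cH$ and $\ell^2(\cH)$ and for the operator norm, and $w_\pm=\max\{\pm w,0\}$. The letter $\zeta$ always denotes a bijection of $X$ such that $\zeta$ and $\zeta^{-1}$ are measurable and preserve $\mu$. Hence $V_\zeta$ is unitary and preserves positivity.

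Section \ref{sec: def} contains the definitions, and Section \ref{sec: examples} discusses examples and earlier work. We treat uniform invariance in Section \ref{sec: uniform} and fixed signals in Section \ref{sec: fixed}, and we conclude in Section \ref{sec: conclusion}. The longer proofs are in the appendices.

\section{Definitions}\label{sec: def}

Let $\cL$ be a self-adjoint, positive semidefinite, possibly unbounded operator on $\cH$. Put $H^t=e^{-t\cL}$ and $H=H^1$. Our only standing assumption is that
\begin{equation}\label{eqn: positive}
u\geq0\quad\Longrightarrow\quad H^tu\geq0\quad\text{for all }t\geq0.
\end{equation}
The Dirichlet energy is $\cE(u)=\|\cL^{1/2}u\|^2$, with $\cE(u)=\infty$ outside the domain of $\cL^{1/2}$.

\subsection{Wavelets and the Scattering Transform}

Define
\[
W_0=(I-H)^{1/2},\qquad W_j=\big(H^{2^{j-1}}-H^{2^j}\big)^{1/2}\quad(j\geq1),\qquad A_J=H^{2^{J-1}},
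\]
and let $W_\infty$ be the orthogonal projection onto $\ker\cL$. By the spectral theorem,
\begin{equation}\label{eqn: tight}
\sum_{j=0}^JW_j^2+A_J^2=I,\qquad \sum_{J<j\leq\infty}W_j^2=A_J^2.
\end{equation}
For a path $p=(j_1,\ldots,j_m)$, let $U[p]f=|W_{j_m}\cdots|W_{j_2}|W_{j_1}f||\cdots|$. For the empty path, $U[p]f=f$. Let $\cP_J$ be the set of all finite paths with entries in $\{0,\ldots,J\}$. The windowed scattering transform is
\[
S_Jf=\{S_J[p]f\}_{p\in\cP_J},\qquad S_J[p]f=A_JU[p]f.
\]
It is nonexpansive from $\cH$ to $\ell^2(\cH)$ by \cite[Theorem 1]{chew}, whose proof uses only the frame inequality.

\subsection{The Invariance Error}

Following \cite{chew}, let $S_J^{(\zeta)}$ be the transform built from $V_\zeta\cL V_\zeta^{-1}$. Since $V_\zeta$ commutes with the absolute value, $S_J^{(\zeta)}V_\zeta f=V_\zeta S_Jf$. The invariance error is therefore
\[
D_J(f,\zeta)\coloneqq\|S_Jf-S_J^{(\zeta)}V_\zeta f\|=\|(I-V_\zeta)S_Jf\|.
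\]
We call $\zeta$ a \emph{symmetry} if $V_\zeta$ commutes with every $H^t$. In that case $D_J(f,\zeta)=\|S_Jf-S_JV_\zeta f\|$, as in \eqref{eqn: mallat}.

\begin{definition}
The scattering transform is \emph{uniformly invariant} to $\zeta$ if for every $M<\infty$,
\[
\lim_{J\to\infty}\ \sup\{D_J(f,\zeta):\|f\|=1,\ \cE(f)\leq M\}=0.
\]
\end{definition}

\begin{definition}
A \emph{positive Weyl sequence at $\lambda\in[0,\infty)$} is a sequence $u_n\geq0$ with $\|u_n\|=1$ and $\|Hu_n-e^{-\lambda}u_n\|\to0$. The number $\Theta(\zeta)\in[0,\sqrt2]$ is the supremum of $\limsup_n\|V_\zeta u_n-u_n\|$ over all such sequences and all $\lambda$.
\end{definition}

Equivalently, the spectral measures of $\cL$ at $u_n$ converge weakly to the point mass at $\lambda$. Since $\Theta(\zeta^{-1})=\Theta(\zeta)$ and $\Theta(\zeta\zeta')\leq\Theta(\zeta)+\Theta(\zeta')$, the zero set of $\Theta$ is a group.

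The restriction $\cE(f)\leq M$ will be unnecessary if there is a constant $K$ such that
\begin{equation}\label{eqn: harnack}
\|Hu\|\leq K\|H^2u\|\quad\text{for all }u\geq0.
\end{equation}
This holds whenever $\cL$ is bounded. By the parabolic Harnack inequality \cite{liyau}, it also holds on every complete manifold with Ricci curvature bounded below.

\section{Examples and Relationship to Prior Work}\label{sec: examples}

Condition \eqref{eqn: positive} covers the usual Laplacians on unsigned graphs, Laplace--Beltrami operators with Dirichlet or Neumann conditions, and generators of Dirichlet forms. It does not cover signed or magnetic Laplacians in general.

\subsection{Euclidean Space and Groups}

Besides \eqref{eqn: mallat}, the paper \cite{mallat} treats compact Lie groups and obtains rotation invariance by applying a second scattering transform on the rotation group. Finite groups are studied in \cite{arias}, and time-frequency filters in \cite{czaja}. Getter \cite{getter} recently proved norm preservation for general Parseval filter banks, by an argument which extends to locally compact abelian groups. F\"uhr and Getter \cite{fuhr} showed that the energy in the hidden layers can decay arbitrarily slowly, so one cannot expect to bound $\|Uf\|$ by $\|f\|$. We are not aware of an earlier necessary and sufficient condition for invariance, or of an analog of \eqref{eqn: mallat} for general groups of polynomial growth.

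On $\mathbb{R}^d$, wide bump functions form a positive Weyl sequence at $0$. Placing them far from the fixed set of a nontrivial rotation shows that $\Theta=\sqrt2$ for that rotation.

\subsection{Graphs and Manifolds}

Bounds of the form \eqref{eqn: old} appear in \cite{pgwh} and \cite{chew}. On finite graphs, the energy decay estimates of \cite{zou,ptgwh} control $\|Uf\|$ at a cost which grows with the number of vertices.

A spectral gap alone does not give uniform invariance. Consider a hyperbolic surface of finite area with an isometry $\zeta$ exchanging two cusps. Its ground state is constant and isolated in the spectrum. In the standard coordinate $y$ of one cusp, take the normalized functions $y^{1/2}\chi(n^{-1}\log y)$, where $\chi\geq0$ is a bump supported in $(1,2)$. They form a positive Weyl sequence at $1/4$, so $\Theta(\zeta)=\sqrt2$.

\subsection{Related Techniques}

Viewing scattering energies as a probability measure on paths goes back to \cite{mallat}. The fact that absolute values increase the response to a positive low-pass filter is central to Waldspurger's work \cite{waldspurger}. Our martingales resemble those used for repeated quantum measurements \cite{maassen,bauer}. Proposition \ref{prop: separation} is an $\mathbf{L}^2$ counterpart of the representation of positive ancient solutions of the heat equation as mixtures of positive eigenfunctions, which Kor\'anyi and Taylor \cite{koranyi} and Pinchover \cite{pinchover} derived from uniform Harnack inequalities. Lemma \ref{lem: liyau} allows us to dispense with such an assumption.

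\section{Uniform Invariance}\label{sec: uniform}

\subsection{The Criterion}

We first note that the transform cannot become invariant merely by losing the signal. For a proof, see Appendix \ref{app: energy}.

\begin{proposition}\label{prop: energy}
For all $f\in\cH$ and all $J\geq0$, we have $\|S_Jf\|=\|f\|$.
\end{proposition}

The Li--Yau inequality \cite{liyau} limits how quickly a positive solution of the heat equation can decrease at a point. The next lemma gives a similar conclusion on every measure space, up to an error in $\mathbf{L}^2$.

\begin{lemma}\label{lem: liyau}
For all $u\geq0$ in $\cH$, all $\theta>0$ and all integers $k\geq0$,
\[
\big\|(\theta H^ku-H^{k+1}u)_+\big\|\leq\theta^{k+1}\|u\|.
\]
\end{lemma}

\begin{proof}
For $v\geq0$ and bounded measurable $\phi$, we have the Schur-type inequality
\begin{equation}\label{eqn: schur}
\langle H(\phi v),\phi v\rangle\leq\langle\phi^2v,Hv\rangle.
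\end{equation}
Indeed, suppose $\phi=\sum_i\phi_i1_{E_i}$ for a finite partition $\{E_i\}$ of $X$. The numbers $m_{il}=\langle H(v1_{E_i}),v1_{E_l}\rangle$ are nonnegative and symmetric, so $\sum\phi_i\phi_lm_{il}\leq\sum\phi_i^2m_{il}$. The general case follows by uniform approximation.

Let $v_k=H^ku$ and $z_k=(\theta v_k-v_{k+1})_+$. Then $0\leq z_k\leq\theta v_k$, and $Hv_k\leq\theta v_k$ wherever $z_k>0$. Applying \eqref{eqn: schur} with $\phi v_k=z_k$ gives $\langle Hz_k,z_k\rangle\leq\theta\|z_k\|^2$. By \eqref{eqn: positive}, we also have $z_{k+1}\leq Hz_k$. Since $H$ is positive semidefinite,
\[
\|z_{k+1}\|^2\leq\langle Hz_k,z_{k+1}\rangle\leq\langle Hz_k,z_k\rangle^{1/2}\langle Hz_{k+1},z_{k+1}\rangle^{1/2}\leq\theta\|z_k\|\|z_{k+1}\|.
\]
Thus $\|z_k\|\leq\theta^k\|z_0\|\leq\theta^{k+1}\|u\|$.
\end{proof}

After a long diffusion, a nonnegative function may still contain several frequencies. Lemma \ref{lem: liyau} implies that each of its frequency components is then almost nonnegative on its own. The proof is in Appendix \ref{app: separation}.

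\begin{proposition}\label{prop: separation}
Let $K\geq1$, let $u_i\geq0$ be nonzero with $\|u_i\|\leq K\|Hu_i\|$, and let $n_i\to\infty$ be integers. Put $v_i=H^{n_i}u_i/\|H^{n_i}u_i\|$. Then
\begin{enumerate}
\item[(a)] $\|(\psi(\cL)v_i)_-\|\to0$ for every bounded continuous $\psi\geq0$ on $[0,\infty)$;
\item[(b)] $\limsup_i\|V_\zeta v_i-v_i\|\leq\Theta(\zeta)$ for every $\zeta$.
\end{enumerate}
\end{proposition}

We can now state our first main result. For $0<M\leq\infty$, let
\[
D_J^M(\zeta)\coloneqq\sup\{D_J(f,\zeta):f\geq0,\ \|f\|=1,\ \cE(f)\leq M\},
\]
where the supremum of the empty set is $0$.

\begin{theorem}\label{thm: criterion}
Assume only \eqref{eqn: positive}, and let $\zeta$ be any measure-preserving bijection.
\begin{enumerate}
\item[(i)] We have
\[
\lim_{M\to\infty}\liminf_{J\to\infty}D_J^M(\zeta)=\lim_{M\to\infty}\limsup_{J\to\infty}D_J^M(\zeta)=\Theta(\zeta).
\]
\item[(ii)] For every $J$, $D_J^\infty(\zeta)\geq\Theta(\zeta)$. If \eqref{eqn: harnack} holds, then $D_J^\infty(\zeta)\to\Theta(\zeta)$.
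\item[(iii)] If signed signals are allowed in the definition of $D_J^M$, the upper bounds in (i) and (ii) hold with $\sqrt2\,\Theta(\zeta)$. Moreover, $\limsup_JD_J(f,\zeta)\leq\sqrt2\,\Theta(\zeta)\|f\|$ for every $f\in\cH$.
\end{enumerate}
In particular, the scattering transform is uniformly invariant to $\zeta$ if and only if $\Theta(\zeta)=0$. Under \eqref{eqn: harnack}, this is also equivalent to a bound $D_J(f,\zeta)\leq\epsilon_J\|f\|$ on all of $\cH$ with $\epsilon_J\to0$.
\end{theorem}

\noindent Theorem \ref{thm: criterion} is proved in Appendix \ref{app: criterion}.

\begin{remark}
Under \eqref{eqn: harnack}, Proposition \ref{prop: separation} bounds the relative error of $H^nu$ uniformly over all $u\geq0$. The upper bounds therefore extend to any nonexpansive scattering transform with a nonnegative activation and a heat window. This includes the wavelets without square roots used in \cite{chew}. Those wavelets dissipate energy, so their absolute error can be small simply because the output is small. For this reason we state the exact result for the isometric wavelets.
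\end{remark}

\subsection{Spaces with Discrete Spectrum}

\begin{corollary}\label{cor: compact}
Suppose that $\mu(X)<\infty$, that $H$ is compact, and that $\ker\cL$ consists of the constants. Then $\Theta(\zeta)=0$ for every $\zeta$, so $D_J(f,\zeta)\to0$ for every $f\in\cH$. If in addition $H$ has a bounded kernel $h_1$, then
\[
D_J(f,\zeta)\leq2\big(1+\mu(X)\|h_1\|_\infty\big)^{1/2}e^{-\lambda_1(2^J-1)/2}\|f\|,
\]
where $\lambda_1$ is the smallest nonzero eigenvalue of $\cL$.
\end{corollary}

\begin{proof}
By compactness, every subsequence of a positive Weyl sequence has a further subsequence converging to a nonnegative unit eigenfunction. This eigenfunction is not orthogonal to the constants, so it is constant. Hence $\Theta(\zeta)=0$.

For the rate, note that $\|(I-V_\zeta)A_Ju\|^2\leq4e^{-\lambda_1(2^J-1)}\langle Hu,u\rangle$ for all $u$. If $u\geq0$, then $\langle Hu,u\rangle\leq\|h_1\|_\infty(\int u\,d\mu)^2\leq\mu(X)\|h_1\|_\infty\|A_Ju\|^2$. Sum over the nonempty paths using Proposition \ref{prop: energy}, and use $\langle Hf,f\rangle\leq\|f\|^2$ for the empty path.
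\end{proof}

\begin{remark}\label{rem: star}
Without \eqref{eqn: harnack}, the restriction $\cE(f)\leq M$ cannot be dropped, even when $H$ is compact. Take a star with a hub of mass $1$. For each $k\geq1$, attach two leaves of mass $e^{-k^2}$ by edges of conductance $ke^{-k^2}$, and let $\zeta$ exchange them. The Laplacian is a bounded perturbation of multiplication by $k$, so the first part of Corollary \ref{cor: compact} applies.

The normalized indicator $f_k$ of one leaf of index $k$ satisfies $\|(\cL-k)f_k\|=ke^{-k^2/2}$. Fix $J$. The filters are $\frac12$-H\"older functions of $\cL$, so one layer maps $f_k$ to multiples of $f_k$ up to an error $C_Jk^{1/2}e^{-k^2/4}$. By nonexpansiveness these errors at most add up. The first $\lceil ke^{2^Jk}\rceil$ layers therefore output multiples of $f_k$ with total energy $1-o(1)$, up to an error $o(1)$, as $k\to\infty$. Hence $D_J^\infty(\zeta)=\sqrt2$ for every $J$, although $\Theta(\zeta)=0$.
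\end{remark}

\subsection{Graphs and Groups}

Let $X$ be a graph of bounded degree with counting measure, and let $\cL$ be its unnormalized Laplacian. A permutation has \emph{bounded displacement} if $\sup_xd(x,\zeta x)<\infty$. We call $X$ \emph{uniformly amenable} if for every $\epsilon>0$ there is an $r$ such that every ball of radius $r$ contains a nonempty set $F$ with at most $\epsilon|F|$ boundary edges. This is the F\o lner property considered in \cite{elek}. We do not assume that $X$ is connected, so a family of finite graphs may be treated as a single space. Let $h_t$ be the heat kernel and $\pi(t)=\inf_xh_t(x,x)$.

\begin{theorem}\label{thm: graphs}
The scattering transform on $X$ is uniformly invariant to every permutation of bounded displacement if and only if $X$ is uniformly amenable. For every such permutation, on any $X$,
\begin{equation}\label{eqn: graph rate}
D_J(f,\zeta)^2\leq C\,\frac{1+\log(1/\pi(2^J))}{2^J}\,\|f\|^2,
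\end{equation}
where $C$ depends only on the maximal degree and the displacement.
\end{theorem}

\noindent The proof is in Appendix \ref{app: graphs}. On a graph with $N$ vertices $\pi\geq1/N$, so \eqref{eqn: graph rate} gives invariance once $2^J\gg\log N$, regardless of the spectral gap.

On a Cayley graph with edges $\{x,xs\}$, right translations have bounded displacement and left translations are symmetries.

\begin{corollary}\label{cor: groups}
Let $X$ be a Cayley graph of a finitely generated group $\Gamma$.
\begin{enumerate}
\item[(i)] If $\Gamma$ is amenable, the scattering transform is uniformly invariant to all right translations. It is uniformly invariant to left translation by $g$ if and only if $g$ has finitely many conjugates.
\item[(ii)] If $\Gamma$ is not amenable, there is $c>0$ such that $\max_sD_J(f,s)\geq c\|f\|$ for all $f$ and all $J$. Here $s$ ranges over the generators, acting either all on the left or all on the right.
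\end{enumerate}
\end{corollary}

\begin{proof}
Left translates of a F\o lner set $F$ are F\o lner sets, so an amenable Cayley graph is uniformly amenable. Left translation by $g$ moves $x$ by the word length of $x^{-1}gx$, which is bounded if $g$ has finitely many conjugates. Otherwise, choose $x$ with $x^{-1}gx\notin FF^{-1}$. Then $gxF$ and $xF$ are disjoint, and the normalized indicators of the sets $xF$ show that $\Theta=\sqrt2$. This proves (i).

If $\Gamma$ is not amenable, Kesten's theorem \cite{kesten} gives $\sum_s\|V_sw-w\|^2\geq c'\|w\|^2$ for all $w\in\cH$. Apply this to each $S_J[p]f$ and use Proposition \ref{prop: energy}.
\end{proof}

\section{Invariance for a Fixed Signal}\label{sec: fixed}

The signals which prevent uniform invariance to a rotation move off to infinity as $J$ grows. We now fix the signal. Let $(X,d)$ be a metric space, let $\mu$ be a Borel measure with $\mu(X)=\infty$, and let $\vol(x,r)\in(0,\infty)$ be the measure of the ball $B(x,r)$. Assume that $\vol(x,2r)\leq C\vol(x,r)$ for all $x$ and $r>0$. Assume also that for $t\geq1/2$, $H^t$ has a symmetric kernel $h_t\geq 0$ with
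\begin{align}
&h_t(x,y)\leq\frac{Ce^{-c\,d(x,y)/\sqrt t}}{\vol(x,\sqrt t)},\qquad h_t(x,x)\geq\frac{c}{\vol(x,\sqrt t)},\label{eqn: heat bounds}\\
&|h_t(x,y)-h_t(x,y')|\leq\Big(\frac{d(y,y')}{\sqrt t}\Big)^{\gamma}\frac{C}{\vol(x,\sqrt t)},\label{eqn: holder}
\end{align}
for some $c,C>0$ and $0<\gamma\leq1$.

These estimates follow from volume doubling and a scale-invariant Poincar\'e inequality, both on complete manifolds \cite{saloff} and on regular graphs \cite{delmotte}. In particular, they hold on complete manifolds of nonnegative Ricci curvature, on connected Lie groups of polynomial growth with a left-invariant metric, and on Cayley graphs of polynomial growth. The compact examples among these are covered by Corollary \ref{cor: compact}.

\begin{theorem}\label{thm: symmetries}
Under these assumptions, let $\zeta$ be a symmetry satisfying $h_t(\zeta x,\zeta y)=h_t(x,y)$, for example a Riemannian isometry or a graph automorphism. Then
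\[
\lim_{J\to\infty}\|S_Jf-S_JV_\zeta f\|=0\qquad\text{for every }f\in\cH.
\]
\end{theorem}

The proof, given in Appendix \ref{app: symmetries}, follows a random path chosen in proportion to its energy. Along this path the relative invariance error is a supermartingale. We show that when the path first reaches a large scale, the signal is likely to be localized at that scale. There is then a fixed positive probability of a jump to a much larger scale, at which the signal resembles a point mass and is nearly invariant. Such events occur infinitely often, so the supermartingale tends to zero.

\section{Conclusion}\label{sec: conclusion}

We have determined the group to which the windowed geometric scattering transform is uniformly invariant, on every measure space with a symmetric, positivity-preserving heat semigroup. The group is governed by the nonnegative approximate eigenfunctions of the Laplacian. On closed manifolds these are asymptotically constant, and on amenable Cayley graphs they vary slowly, which accounts for invariance in both settings. On regular trees of degree at least three and in hyperbolic cusps they occur at a positive frequency, and invariance fails. For a fixed signal, we proved invariance to all symmetries under the standard heat kernel estimates.

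Two questions remain. We do not know whether Theorem \ref{thm: symmetries} holds on amenable groups of superpolynomial growth, such as lamplighter groups. Also, our arguments depend on \eqref{eqn: positive}, so a criterion for the signed and magnetic Laplacians of \cite{chew} would need another idea.

\appendix

\section{The Proof of Proposition \ref{prop: energy}}\label{app: energy}

We begin with a Markov chain that will also be used later. Let $\|f\|=1$ and $u_0=f$. Given $u_m$, choose $j_{m+1}=j\in\{0,1,\ldots,\infty\}$ with probability $\|W_ju_m\|^2$, and put
\[
w_{m+1}=\frac{W_ju_m}{\|W_ju_m\|},\qquad u_{m+1}=|w_{m+1}|.
\]
The probabilities sum to one by \eqref{eqn: tight}. By homogeneity, $(j_1,\ldots,j_m)=p$ with probability $\|U[p]f\|^2$, and in that case $u_m=U[p]f/\|U[p]f\|$.

Let $T_J=\inf\{m\geq1:j_m>J\}$. By \eqref{eqn: tight}, the conditional probability that $j_{m+1}>J$ is $\|A_Ju_m\|^2$. Hence, for $p\in\cP_J$,
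\begin{equation}\label{eqn: exit}
\PP\big(T_J<\infty,\ (j_1,\ldots,j_{T_J-1})=p\big)=\|S_J[p]f\|^2.
\end{equation}

For $s>0$, let $\cE_s(u)=\langle(I-H^s)u,u\rangle$. We have $\sum_j\cE_s(W_ju)=\cE_s(u)$ by \eqref{eqn: tight}, and $\cE_s(|w|)\leq\cE_s(w)$ by \eqref{eqn: positive}. Since $\cE_s/s$ increases to $\cE$ as $s\downarrow0$, both statements also hold for $\cE$. Thus $\cE_s(u_m)$ and $\cE(u_m)$ are nonnegative supermartingales, the latter from any time at which its expectation is finite.

\begin{proof}[Proof of Proposition \ref{prop: energy}]
By \eqref{eqn: exit}, it suffices to show that $T_J<\infty$ almost surely. Let $0<s\leq1$. Whenever $\cE_s(u_m)\leq1/2$, Jensen's inequality for the spectral measure gives
\[
\|A_Ju_m\|^2\geq\langle H^su_m,u_m\rangle^{2^J/s}\geq2^{-2^J/s}.
\]
So the event that $T_J=\infty$ and $\sup_m\cE_s(u_m)\leq1/2$ has probability zero. The maximal inequality now gives $\PP(T_J=\infty)\leq2\cE_s(f)$, which tends to $0$ as $s\downarrow0$.
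\end{proof}

\section{The Proof of Proposition \ref{prop: separation}}\label{app: separation}

\begin{proof}
It suffices to prove both claims along a subsequence of any given subsequence. By the Cauchy--Schwarz inequality, $\|H^{k+1}u_i\|/\|H^ku_i\|$ is nondecreasing in $k$, so it is always at least $1/K$. Put $\theta=1/(2K)$ and $Q=\theta e^{\cL}$. For $k\leq n_i$, the vector $v_i$ lies in the domain of $Q^k$, and
\begin{equation}\label{eqn: moments}
Q^kv_i\geq0,\qquad\|Q^kv_i\|\leq2^{-k}.
\end{equation}
Let $\nu_i$ be the spectral measure of $Q$ at $v_i$. By \eqref{eqn: moments}, we may assume that $\nu_i$ converges to a probability measure $\nu$ on $[\theta,1/2]$ when tested against any continuous function of polynomial growth.

\emph{Proof of (a).} We show by induction on $b$ that for all integers $a,b\geq0$,
\begin{equation}\label{eqn: bernstein}
\lim_{i\to\infty}\big\|\big(Q^a(I-Q)^bv_i\big)_-\big\|=0.
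\end{equation}
The case $b=0$ is contained in \eqref{eqn: moments}. Assume \eqref{eqn: bernstein} for some $b$ and all $a$. Fix $a$ and $k$, and for large $i$ let $y=Q^{a+k+1}(I-Q)^bv_i$. Then $\|y\|\leq2^{b-k}$ by \eqref{eqn: moments}, and $\|y_-\|\to0$ by the inductive hypothesis. Since $HQ=\theta I$ on the domain of $Q$,
\[
\theta^{k+1}Q^a(I-Q)^{b+1}v_i=(H^{k+1}-\theta H^k)(y_+-y_-).
\]
Applying Lemma \ref{lem: liyau} to $y_+$, and using $\|H^{k+1}-\theta H^k\|\leq1$, we obtain
\[
\big\|\big(Q^a(I-Q)^{b+1}v_i\big)_-\big\|\leq2^{b-k}+\theta^{-k-1}\|y_-\|.
\]
Letting $i\to\infty$ and then $k\to\infty$ completes the induction.

Write $\psi(\cL)=\chi(Q)$, where $\chi\geq0$ is bounded and continuous on $[0,\infty)$. The Bernstein polynomials $B_r$ of $\chi$ are nonnegative combinations of the polynomials $q^a(1-q)^b$, and they converge to $\chi$ uniformly on $[0,1]$. By \eqref{eqn: bernstein},
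\[
\limsup_i\|(\chi(Q)v_i)_-\|^2\leq\int|\chi-B_r|^2\,d\nu,
\]
and the right-hand side tends to $0$ as $r\to\infty$.

\emph{Proof of (b).} The spectral measures of $\cL$ at $v_i$ converge to a probability measure $\nu'$ on $[0,\log K]$. Let $\eta>0$. By cutting at points which are not atoms of $\nu'$, we can choose continuous functions $0\leq\psi_1,\ldots,\psi_r\leq1$ with disjoint supports of diameter at most $\eta$, such that
\[
\int\psi_l^2\,d\nu'>0\quad\text{for each }l,\qquad\int\Big(1-\sum_l\psi_l\Big)^2d\nu'\leq\eta^2.
\]
Let $z_l=(\psi_l(\cL)v_i)_+$ and $z=\sum_lz_l$. By (a), as $i\to\infty$,
\[
\|v_i-z\|\leq\eta+o(1),\qquad\|z\|^2=\sum_l\|z_l\|^2+o(1),\qquad\sum_l\|z_l\|^2\leq1.
\]
Moreover, for large $i$ we have $\|Hz_l-e^{-\lambda_l}z_l\|\leq2\eta\|z_l\|$, where $\lambda_l$ is any point of $[0,\log K]$ in the support of $\psi_l$.

Let $\Theta_\eta$ be the supremum of $\|V_\zeta w-w\|$ over the unit vectors $w\geq0$ that satisfy $\|Hw-e^{-\lambda}w\|\leq2\eta$ for some $\lambda\in[0,\log K]$. Since this interval is compact, $\limsup_{\eta\to0}\Theta_\eta\leq\Theta(\zeta)$. All the cross terms $\langle V_\zeta z_l,z_{l'}\rangle$ are nonnegative, so
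\[
\|V_\zeta z-z\|^2=2\|z\|^2-2\langle V_\zeta z,z\rangle\leq\sum_l\|V_\zeta z_l-z_l\|^2+o(1)\leq\Theta_\eta^2+o(1).
\]
Thus $\limsup_i\|V_\zeta v_i-v_i\|\leq\Theta_\eta+2\eta$, and we let $\eta\to0$.
\end{proof}

\section{The Proof of Theorem \ref{thm: criterion}}\label{app: criterion}

\begin{proof}
We write $V=V_\zeta$ and $\Theta=\Theta(\zeta)$.

\emph{Lower bounds.} Let $(f_n)$ be a positive Weyl sequence at $\lambda$ with $\|Vf_n-f_n\|\to\delta$. Replacing $f_n$ by $Hf_n/\|Hf_n\|$ changes it by $o(1)$ and ensures that $\cE(f_n)\to\lambda$. Fix $J$, write $W_j=\psi_j(\cL)$, and put $a=e^{-2^{J-1}\lambda}>0$. For $p=(j_1,\ldots,j_m)$, let $c_p=\prod_i\psi_{j_i}(\lambda)\geq0$.

Since $f_n\geq0$, induction on $m$ gives $\|U[p]f_n-c_pf_n\|\to0$, and hence $\|S_J[p]f_n-ac_pf_n\|\to0$. By \eqref{eqn: tight},
\[
\sum_{p\in\cP_J}a^2c_p^2=a^2\sum_{m\geq0}(1-a^2)^m=1.
\]
Fatou's lemma gives $\liminf_nD_J(f_n,\zeta)\geq\delta$. Therefore $D_J^M(\zeta)\geq\delta$ for all $J$ and all $M>\lambda$. This proves the lower bounds in (i) and (ii).

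\emph{Upper bounds.} By Proposition \ref{prop: separation}(b), for each $K$ there are numbers $\epsilon_J(K)\to0$ such that
\begin{equation}\label{eqn: cone}
\|(I-V)A_Ju\|\leq(\Theta+\epsilon_J(K))\|A_Ju\|\quad\text{whenever }u\geq0\text{ and }\|u\|\leq K\|Hu\|.
\end{equation}
Let $f\geq0$ with $\|f\|=1$ and $\cE(f)\leq M<\infty$. Call a path $p$ bad if $\cE(U[p]f)>M'\|U[p]f\|^2$. By \eqref{eqn: exit} and the maximal inequality,
\[
\sum_{p\in\cP_J\text{ bad}}\|S_J[p]f\|^2\leq\PP\Big(\sup_m\cE(u_m)>M'\Big)\leq\frac{M}{M'}.
\]
For the other paths, Jensen's inequality shows that \eqref{eqn: cone} applies with $K=e^{M'}$. Hence
\[
D_J^M(\zeta)^2\leq\big(\Theta+\epsilon_J(e^{M'})\big)^2+4M/M'.
\]
Letting $J\to\infty$ and then $M'\to\infty$ proves (i).

If \eqref{eqn: harnack} holds, we apply Proposition \ref{prop: separation} with $Hu$ in place of $u$. This gives the estimate in \eqref{eqn: cone} for all $u\geq0$, and summing over paths proves (ii).

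\emph{Signed signals.} The preceding estimates apply without change to the nonempty paths. For the empty path, let $w=A_Jf$ with $\|f\|=1$. Since $w_\pm=(|w|\pm w)/2$, we have $\cE(w_\pm)\leq\cE(w)\leq2^{-J}$. So along any sequence of signals with $J\to\infty$ and $\|w_+\|$ bounded below, $w_+/\|w_+\|$ is a positive Weyl sequence at $0$. The same holds for $w_-$. Consequently, uniformly in $f$,
\[
\|(I-V)w\|\leq\Theta\,(\|w_+\|+\|w_-\|)+o(1)\leq\sqrt2\,\Theta\|w\|+o(1).
\]
This gives the first claim in (iii). The second follows because $S_J$ is nonexpansive and signals of finite energy are dense.
\end{proof}

\section{The Proof of Theorem \ref{thm: graphs}}\label{app: graphs}

\begin{proof}
Join each $x$ to $\zeta x$ by a shortest path. These paths have bounded length, and each edge lies on a bounded number of them. Hence $\|V_\zeta w-w\|^2\leq C\cE(w)$ for all $w$.

For nonzero $u\geq0$, the function $F(t)=\log\langle H^tu,u\rangle$ is convex. Discarding the off-diagonal terms of $H^t$ gives $F(t)\geq F(0)+\log\pi(t)$. Therefore
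\[
\frac{\cE(A_Ju)}{\|A_Ju\|^2}=-F'(2^J)\leq\frac{F(0)-F(2^J)}{2^J}\leq\frac{\log(1/\pi(2^J))}{2^J}.
\]
Summing over the nonempty paths and adding $\cE(A_Jf)\leq2^{-J}\|f\|^2$ proves \eqref{eqn: graph rate}.

Suppose that $X$ is uniformly amenable. Given $\epsilon$ and $x$, choose a nonempty $E\subseteq B(x,r)$ with $\cE(1_E)\leq\epsilon|E|$. Since the degrees are bounded, $h_1(x,\cdot)\geq c(r)>0$ on $E$. By Jensen's inequality,
\[
h_{t+2}(x,x)\geq c(r)^2\langle H^t1_E,1_E\rangle\geq c(r)^2e^{-\epsilon t}.
\]
Thus $\log(1/\pi(t))=o(t)$, and the right-hand side of \eqref{eqn: graph rate} tends to zero.

Conversely, suppose that for some $\epsilon>0$ there are balls $B(x_n,n)$ containing no such set. Along a subsequence, the pointed graphs $(X,x_n)$ converge locally to a graph $Y$ whose Cheeger constant is at least $\epsilon$. By Cheeger's inequality \cite{dodziuk}, the bottom $\lambda$ of the spectrum of $Y$ is positive. Choose finitely supported unit vectors $f_i$ on $Y$ with $\cE(f_i)\to\lambda$. Taking absolute values, we may assume $f_i\geq0$. Since $\lambda$ is the bottom of the spectrum of a bounded operator, $\|(\cL-\lambda)f_i\|\to0$. As $\cL$ is local, copying each $f_i$ into $X$ gives a positive Weyl sequence on $X$ at $\lambda$.

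Partition the edges of $X$ into finitely many matchings, and let $\zeta_l$ exchange the endpoints of each edge in the $l$-th matching. Then
\[
\sum_l\|V_{\zeta_l}f_i-f_i\|^2=2\cE(f_i)\longrightarrow2\lambda>0.
\]
So $\Theta(\zeta_l)>0$ for some $l$, and Theorem \ref{thm: criterion} shows that uniform invariance fails for $\zeta_l$.
\end{proof}

\section{The Proof of Theorem \ref{thm: symmetries}}\label{app: symmetries}

We use the chain from Appendix \ref{app: energy}. Fix $o\in X$, and write $|x|=d(o,x)$ and $\vol(r)=\vol(o,r)$. The constants $c,C$ depend only on the constants in Section \ref{sec: fixed}. By \eqref{eqn: heat bounds} and $\mu(X)=\infty$, we have $\langle H^tg,g\rangle\to0$ for boundedly supported $g$. Hence $W_\infty=0$, and every $j_m$ is finite.

\subsection{Time Spent at Each Scale}

We first claim that
\begin{equation}\label{eqn: doubling}
\langle H^tu,u\rangle\leq C\langle H^{2t}u,u\rangle\qquad\text{for }u\geq0,\ t\geq1/2.
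\end{equation}
By \eqref{eqn: heat bounds} and \eqref{eqn: holder}, there is $\theta\in(0,1)$ such that $h_{2t}(x,y)\geq c/\vol(x,\sqrt t)$ when $d(x,y)\leq2\theta\sqrt t$. Take a maximal $\theta\sqrt t$-separated set $\{x_i\}$ and a Borel partition of $X$ into sets $E_i\subseteq B(x_i,\theta\sqrt t)$. Put $a_i=\vol(x_i,\sqrt t)^{-1/2}\int_{E_i}u\,d\mu$. Then $\langle H^{2t}u,u\rangle\geq c\sum_ia_i^2$. On the other hand, \eqref{eqn: heat bounds}, the symmetry of $h_t$ and volume doubling give
\[
\langle H^tu,u\rangle\leq C\sum_{i,l}a_ia_le^{-c\,d(x_i,x_l)/\sqrt t}\leq C\sum_ia_i^2.
\]
This proves \eqref{eqn: doubling}.

\begin{lemma}\label{lem: waiting}
There is a constant $a>0$ with the following property. If $f\geq0$, $\|f\|=1$, $k\geq1$ and $1\leq K\leq2^k$, then
\[
\PP\big(T_k-T_{k-1}>\lceil K^{a+1}\rceil\big)\leq C/K.
\]
\end{lemma}

\begin{proof}
For $u\geq0$, the spectral theorem and \eqref{eqn: doubling} give
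\[
\cE(A_{k-1}u)\leq C2^{-k}\langle H^{2^{k-2}}u,u\rangle\leq C2^{-k}\|A_{k-1}u\|^2.
\]
Hence, by \eqref{eqn: tight} and Proposition \ref{prop: energy},
\[
\EE\,\cE(u_{T_{k-1}})\leq\sum_{p\in\cP_{k-1}}\sum_{j\geq k}\cE(W_jU[p]f)=\sum_{p\in\cP_{k-1}}\cE(A_{k-1}U[p]f)\leq C2^{-k}.
\]
By the maximal inequality, outside an event of probability $C/K$ we have $\cE(u_m)\leq K2^{-k}$ for all $m\geq T_{k-1}$.

At a time when this bound holds, Jensen's inequality gives $\langle H^su_m,u_m\rangle\geq e^{-1}$ for $s=2^k/K\geq1$. Applying \eqref{eqn: doubling} $\lceil\log_2K\rceil$ times yields $\|A_ku_m\|^2\geq cK^{-a}$ for a constant $a$. This is the conditional probability that $j_{m+1}>k$. The probability in the lemma is therefore at most $C/K+e^{-cK}$.
\end{proof}

\subsection{Localization}

Let $\varphi(r)=\big(r\int_r^{2r}\vol(s)\,ds/s\big)^{1/2}$. By volume doubling, $\varphi(r)^2$ is comparable to $r\vol(r)$, and $1/2\leq r\varphi'(r)/\varphi(r)\leq C$ almost everywhere. For $\ell\geq1$, define the weight
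\[
\rho_\ell(x)=\varphi(\ell+|x|)/\varphi(\ell).
\]
It satisfies
\begin{equation}\label{eqn: weight}
\Big(1+\frac{|x|}{\ell}\Big)^{1/2}\leq\rho_\ell(x)\leq\Big(1+\frac{|x|}{\ell}\Big)^{C},\qquad\frac{\rho_\ell(x)}{\rho_\ell(y)}\leq\Big(1+\frac{d(x,y)}{\ell+|y|}\Big)^C.
\end{equation}
Summing over dyadic shells gives
\begin{equation}\label{eqn: tail}
\int_{|x|\geq R\ell}\rho_\ell^{-2}\,d\mu\leq\frac{C\vol(\ell)}{1+R}\qquad(R\geq0).
\end{equation}
Considering $|x|\leq\ell$ and $|x|>\ell$ separately shows that $\rho_\ell\leq C\rho_1$. Also, $\rho_\ell\to1$ pointwise as $\ell\to\infty$.

\begin{lemma}\label{lem: commutator}
Let $s\geq1/2$ and $\ell\geq1$, and let $F$ be $H^s$ or $(I-H^s)^{1/2}$. Then
\[
\|\rho_\ell F\rho_\ell^{-1}-F\|\leq C(s/\ell^2)^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_\ell$, and first let $F=H^s$. By \eqref{eqn: heat bounds} and volume doubling, for each fixed $n$ the integral $\int h_s(x,y)(1+d(x,y)/\sqrt s)^n\,d\mu(y)$ is bounded uniformly in $x$ and $s$.

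If $s\leq\ell^2$, then \eqref{eqn: weight} gives $|\rho(x)/\rho(y)-1|\leq C(d/\ell)(1+d/\ell)^C$ with $d=d(x,y)$. Schur's test bounds the operator norm by $C\sqrt s/\ell$, which suffices.

If $s>\ell^2$, it is enough to bound $\rho H^s\rho^{-1}$. For $|y|\geq\sqrt s$, we have $\rho(x)/\rho(y)\leq(1+d(x,y)/\sqrt s)^C$. So Schur's test gives a bound $C$ on functions supported in this region. For $|y|<\sqrt s$, the same estimates give
\[
\|\rho\,h_s(\cdot,y)\|\leq C\,\frac{\varphi(\sqrt s)}{\varphi(\ell)}\vol(\sqrt s)^{-1/2}\leq C(s/\ell^2)^{1/4}\vol(\ell)^{-1/2}.
\]
By \eqref{eqn: tail}, $\int|g|\rho^{-1}d\mu\leq C\vol(\ell)^{1/2}\|g\|$. Minkowski's integral inequality now completes the case $F=H^s$.

Finally, $(I-H^s)^{1/2}=I-\sum_{n\geq1}c_nH^{ns}$ with $0\leq c_n\leq Cn^{-3/2}$, and $\sum_nn^{-3/2}n^{1/4}<\infty$.
\end{proof}

Let $\mathcal{D}$ be the set of unit vectors $f\geq0$ with $\rho_1f\in\cH$. For $j\geq1$ we have $W_j=H^{2^{j-2}}(I-H^{2^{j-1}})^{1/2}$, so by Lemma \ref{lem: commutator} every $\rho_1W_j\rho_1^{-1}$ is bounded. Thus, if $\rho_1u_0\in\cH$, then $u_m\in\mathcal{D}$ for all $m\geq1$.

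\begin{lemma}\label{lem: localized}
There is a constant $C_1$ such that for every $f\in\mathcal{D}$ and all sufficiently large $J$, with $\ell=2^{J/2}$, the set
\[
\cQ=\{p\in\cP_J:\|\rho_\ell S_J[p]f\|\leq C_1\|S_J[p]f\|\}
\]
satisfies $\sum_{p\in\cQ}\|S_J[p]f\|^2\geq1/2$.
\end{lemma}

\begin{proof}
Let $\epsilon=1/(8a+8)$, with $a$ as in Lemma \ref{lem: waiting}. For $k_0<k\leq J$, put
\[
K_k=2^{\epsilon\min\{k,\,J-k+k_0\}},\qquad n_k=\lceil K_k^{a+1}\rceil\leq2\cdot2^{(J-k+k_0)/8}.
\]
By Lemma \ref{lem: waiting}, $\sum_k\PP(T_k-T_{k-1}>n_k)\leq C2^{-\epsilon k_0}$. Fix $k_0$, independently of $f$ and $J$, so that this is at most $1/8$. Then choose $n_*=n_*(f)$ with $\PP(T_{k_0}>n_*)\leq1/8$.

Let $\cQ_{k_0}$ consist of the paths in $\cP_{k_0}$ of length less than $n_*$. Writing $|q|$ for the length of $q$, define recursively
\[
\cQ_k=\cQ_{k-1}\cup\{(p,k,q):p\in\cQ_{k-1},\ q\in\cP_k,\ |q|<n_k\}.
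\]
The path $(j_1,\ldots,j_{T_J-1})$ belongs to $\cQ_J$ exactly when $T_{k_0}\leq n_*$ and $T_k-T_{k-1}\leq n_k$ for all $k_0<k\leq J$. By \eqref{eqn: exit},
\begin{equation}\label{eqn: good energy}
\sum_{p\in\cQ_J}\|S_J[p]f\|^2\geq3/4.
\end{equation}

Write $\rho=\rho_\ell$. If self-adjoint operators $F_i$ satisfy $\sum_iF_i^2=I$, the triangle inequality in $\ell^2(\cH)$ gives
\[
\Big(\sum_i\|\rho F_iw\|^2\Big)^{1/2}\leq\Big(1+\Big(\sum_i\|\rho F_i\rho^{-1}-F_i\|^2\Big)^{1/2}\Big)\|\rho w\|.
\]
For $1\leq k\leq J$, Lemma \ref{lem: commutator} bounds the factor on the right by $\beta_k=1+C2^{(k-J)/4}$ for both of the families
\[
(W_0,\ldots,W_k,A_k)\qquad\text{and}\qquad\big((I-H^{2^{k-1}})^{1/2},\,H^{2^{k-2}}\big).
\]
Absolute values do not change weighted norms, so iterating the first family $n$ times gives
\[
\sum_{q\in\cP_k,\ |q|<n}\|\rho A_kU[q]w\|^2\leq\beta_k^{2n}\|\rho w\|^2.
\]
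The second family maps $A_{k-1}u$ to $(W_ku,A_ku)$. Therefore the quantities $M_k=\sum_{p\in\cQ_k}\|\rho A_kU[p]f\|^2$ satisfy
\[
M_k\leq\sum_{p\in\cQ_{k-1}}\Big(\|\rho A_kU[p]f\|^2+\beta_k^{2n_k}\|\rho W_kU[p]f\|^2\Big)\leq\beta_k^{2n_k+2}M_{k-1}.
\]
Also $M_{k_0}\leq\beta_{k_0}^{2n_*}\|\rho f\|^2$, which tends to $1$ as $J\to\infty$ by dominated convergence. For large $J$, it follows that
\[
M_J\leq2\exp\Big(C\sum_{k\leq J}2^{(J-k+k_0)/8}\,2^{(k-J)/4}\Big)\leq C_0,
\]
where $C_0$ does not depend on $f$ or $J$. Take $C_1^2=4C_0$. The paths in $\cQ_J\setminus\cQ$ then carry energy at most $1/4$, and the lemma follows from \eqref{eqn: good energy}.
\end{proof}

\subsection{Jumps to a Larger Scale}

Let $V=V_\zeta$ and $\delta_m=\|Vw_m-w_m\|^2\in[0,4]$.

\begin{lemma}\label{lem: renewal}
For every $\eta>0$ there is $c(\eta)>0$ such that the chain started at any $f\in\mathcal{D}$ satisfies $\PP(\delta_m\leq\eta\text{ for some }m\geq1)\geq c(\eta)$.
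\end{lemma}

\begin{proof}
Take $J$ so large that Lemma \ref{lem: localized} applies and $\ell=2^{J/2}\geq|\zeta o|$. Let $p\in\cQ$ with $S_J[p]f\neq0$, and put $v=S_J[p]f/\|S_J[p]f\|$. Then $v\geq0$ and $\|\rho_\ell v\|\leq C_1$. By \eqref{eqn: tail}, the mass $\kappa=\int v\,d\mu$ is finite, and
\begin{equation}\label{eqn: mass tail}
\int_{|y|\geq R\ell}v\,d\mu\leq CR^{-1/2}\vol(\ell)^{1/2}\qquad(R\geq1).
\end{equation}

We first bound $\kappa$ from below. Applying \eqref{eqn: doubling} to $U[p]f$ gives $\|A_Jv\|\geq c$. Let $B=B(o,R_0\ell)$. By \eqref{eqn: weight}, $\|v1_{X\setminus B}\|\leq C_1R_0^{-1/2}$, which is at most $c/2$ for a suitable constant $R_0$. Hence
\[
\frac{c^2}{4}\leq\|A_J(v1_B)\|^2\leq\kappa^2\sup_{B\times B}h_{\ell^2}\leq\frac{C\kappa^2}{\vol(\ell)},
\]
so that $\kappa\geq c\vol(\ell)^{1/2}$.

For $J'\geq J+2$, write $A_{J'}=H^\tau A_J$ and $\sqrt\tau=R^2\ell$. The number $R\geq1$ depends only on $J'-J$ and tends to infinity with it. Let $g=h_\tau(\cdot,o)$, so that $\|g\|^2=h_{2\tau}(o,o)$ is comparable to $1/\vol(\sqrt\tau)$. For $|y|\leq\sqrt\tau$, \eqref{eqn: holder} gives
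\begin{equation}\label{eqn: near}
\|h_\tau(\cdot,y)-g\|^2=h_{2\tau}(y,y)-2h_{2\tau}(y,o)+h_{2\tau}(o,o)\leq C\Big(\frac{|y|}{\sqrt\tau}\Big)^\gamma\|g\|^2.
\end{equation}
We estimate $H^\tau v-\kappa g$ by splitting $v$ among three regions.
\begin{itemize}
\item By \eqref{eqn: near}, the region $|y|<R\ell$ contributes at most $CR^{-\gamma/2}\kappa\|g\|$.
\item By \eqref{eqn: mass tail} and \eqref{eqn: near}, the region $R\ell\leq|y|<\sqrt\tau$ contributes at most $CR^{-1/2}\vol(\ell)^{1/2}\|g\|$.
\item On the region $E=\{|y|\geq\sqrt\tau\}$ we have $\rho_\ell\geq cR\,(\vol(\sqrt\tau)/\vol(\ell))^{1/2}$. Since $H^\tau$ is a contraction, this region contributes at most
\[
\|v1_E\|+\|g\|\int_Ev\,d\mu\leq CR^{-1}\vol(\ell)^{1/2}\|g\|.
\]
\end{itemize}
Using the lower bound on $\kappa$, we conclude that $\|H^\tau v-\kappa g\|\leq CR^{-\gamma/2}\kappa\|g\|$. Moreover, $Vg=h_\tau(\cdot,\zeta o)$, so \eqref{eqn: near} gives $\|Vg-g\|\leq CR^{-\gamma}\|g\|$. We may therefore fix $J'-J$, depending on $\eta$ but not on $f$, $J$ or $p$, so that
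\[
\|(I-V)H^\tau v\|^2\leq\frac\eta2\|H^\tau v\|^2,\qquad\|H^\tau v\|^2\geq\frac{c\vol(\ell)}{\vol(R^2\ell)}\geq c'(\eta)>0.
\]

Since $V$ commutes with the filters, \eqref{eqn: tight} turns these inequalities into
\begin{align*}
\sum_{j>J'}\|(I-V)W_jU[p]f\|^2&\leq\frac\eta2\sum_{j>J'}\|W_jU[p]f\|^2,\\
\sum_{j>J'}\|W_jU[p]f\|^2&\geq c'(\eta)\|S_J[p]f\|^2.
\end{align*}
By Markov's inequality, at least half of the last sum comes from indices $j$ with $\|(I-V)W_jU[p]f\|^2\leq\eta\|W_jU[p]f\|^2$. If the random path begins with such a pair $(p,j)$, then $\delta_{|p|+1}\leq\eta$. These events have probabilities $\|W_jU[p]f\|^2$, and they are disjoint because $j$ is the first entry exceeding $J$. Summing over $p\in\cQ$ gives a total probability of at least $c'(\eta)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: symmetries}]
By nonexpansiveness and homogeneity, we may assume that $f$ is a unit vector of bounded support. Then $u_m\in\mathcal{D}$ for all $m\geq1$. Let $\mathcal{A}_m$ be the $\sigma$-algebra generated by $j_1,\ldots,j_m$. Since $V$ commutes with the filters and with the absolute value,
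\[
\EE[\delta_{m+1}\mid\mathcal{A}_m]=\sum_j\|W_j(I-V)u_m\|^2=\|(I-V)u_m\|^2\leq\delta_m.
\]
So $(\delta_m)_{m\geq1}$ is a bounded supermartingale, and it converges almost surely.

Fix $\eta>0$ and $N\geq1$, and let $E$ be the event that $\delta_m\leq\eta$ for some $m>N$. By the Markov property and Lemma \ref{lem: renewal}, $\PP(E\mid\mathcal{A}_n)\geq c(\eta)$ for all $n\geq N$. L\'evy's zero--one law implies that $\PP(E)=1$. Since $\eta$ and $N$ are arbitrary, $\delta_m\to0$ almost surely.

Finally, $T_J<\infty$ almost surely, and \eqref{eqn: tight} gives
\[
\|S_Jf-S_JVf\|^2=\sum_{p\in\cP_J}\sum_{j>J}\|(I-V)W_jU[p]f\|^2=\EE\,\delta_{T_J}.
\]
Every $j_m$ is finite, so $T_J\to\infty$ almost surely as $J\to\infty$. The theorem follows by bounded convergence.
\end{proof}

\end{document}
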